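# The Complexity of a Global Newton-Type Method for the Complex Inverse Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek complex parameters $c_j$ for which the $n\times n$ matrix $A_0+\sum_{j=1}^n c_jA_j$ has prescribed eigenvalues. We assume only that $A_1,\dots,A_n$ are linearly independent and not all traceless. For rational data, we give a deterministic method that needs no starting vector and solves the problem with backward error $2^{-b}$ in $A_0$, in time polynomial in $b$ and the input size. For all but an exponentially small fraction of the complex matrices $A_0$ in a large grid, it matches the eigenvalues of the unperturbed problem, in time polynomial also in the number of digits required. We further show that for generic $A_0$ every spectrum is attained, except possibly for finitely many values of the trace.

## 1 Introduction

Let $n\ge2$, and let $A_0,A_1,\dots,A_n$ be complex $n\times n$ matrices. To each $c\in\mathbb C^n$ we associate the matrix

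$$A(c)=A_0+\sum_{j=1}^n c_jA_j. \tag{1}$$

Given complex numbers $\lambda_1^*,\dots,\lambda_n^*$, not necessarily distinct, we look for $c$ such that

$$\det(\lambda I-A(c))=\prod_{i=1}^n(\lambda-\lambda_i^*). \tag{2}$$

Our standing assumption is that

$$A_1,\dots,A_n\ \text{are linearly independent and not all of trace zero.} \tag{3}$$

For real symmetric matrices, Friedland, Nocedal and Overton [8] proposed several Newton-type methods. Chan, Xu and Zhou [4] gave a correct proof that the one based on inverse iteration converges quadratically. They take $A_0=0$ and distinct eigenvalues, and assume a solution with nonsingular Jacobian. This implies (3), since the column sums of the Jacobian are the traces of the $A_j$. They also need a starting vector close to that solution, as do later local results such as [16]. Descent methods [1] can start anywhere, but may stop at stationary points that are not solutions.

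A general method that always finds a solution has to admit complex parameters. For example, a real symmetric $2\times2$ matrix with off-diagonal entry 1 has eigenvalues at least 2 apart, whatever its diagonal. Over $\mathbb C$, Friedland [6, 7] proved that the additive problem, where $A_j=e_je_j^T$, is always solvable. Helton, Rosenthal and Wang [9] proved that (3) characterizes generic solvability. Neither result gives an efficient algorithm.

Homotopy methods were developed by Chu [5] and Xu [18], and for pole placement by Huber and Verschelde [10]. We know of no published polynomial bound on their cost. The polynomial bounds for continuation in [3, 13] are averages over distributions that do not preserve the form (2). General basis matrices bring a further difficulty. The equations have Bézout number $n!$, but the number of solutions depends on the $A_j$ and can be as small as one, as when the free entries form a row. Almost all paths of a total-degree homotopy may therefore diverge.

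In this paper we solve (2) to exponentially small backward error in deterministic polynomial time, for all rational data satisfying (3). The method uses neither a root count nor a start system. We show that for most $A_0$ it solves the unperturbed problem, and we strengthen the existence theorem of [9]. All three results rest on a perturbation lemma: a matrix with bounded eigenvalues and very large norm can be given *any* bounded spectrum of the same trace by a very small perturbation.

The method is described in §2 and the results are stated in §3. The perturbation lemma is proved in §4. We analyze one step of the method in §5 and the whole iteration in §6. The exceptional matrices $A_0$ are treated in §7, and §8 has some closing comments.

## 2 The Algorithm

We write $\|\cdot\|$ for the 2-norm of vectors and matrices. A complex number is called rational if its real and imaginary parts are. The input consists of rational $A_j$ and $\lambda_i^*$, with numerators and denominators of at most $L$ bits, and two integers $a\ge b\ge1$.

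Number the matrices so that $\operatorname{tr}A_n\neq0$, and put $\tau=\sum_i\lambda_i^*$. For $x\in\mathbb C^{n-1}$, let $c(x)=(x,c_n)$, where $c_n$ is determined by $\operatorname{tr}A(c(x))=\tau$. Let $f(x)\in\mathbb C^{n-1}$ be the vector of coefficients of

$$\det(\lambda I-A(c(x)))-\prod_{i=1}^n(\lambda-\lambda_i^*),$$

a polynomial of degree at most $n-2$ in $\lambda$. Then (2) is equivalent to $f(x)=0$.

By (3) and Cramer's rule, there is an integer $M_0\ge1$, depending only on $n$ and $L$ and of polynomial bit length, such that

$$|\lambda_i^*|,\ \|A_0\|,\ \|A(c(0))\|\le M_0,\qquad \|c\|\le M_0\Big\|\sum_{j=1}^n c_jA_j\Big\|\quad\text{for all } c. \tag{4}$$

Put $C=5^{30}$ and

$$M=20(2M_0)^n,\qquad R=M_0\big(M_0+(2^{b+1}nM)^{20n^3}\big),\qquad \epsilon=(2^{a+2}nM)^{-n}. \tag{5}$$

If $\|f(0)\|\le\epsilon$, we return $c(0)$ at once and count this as a *regular exit*. Assume from now on that $\|f(0)\|>\epsilon$.

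Define $g(y)=f(Ry)+\theta y$, and let $J(y)$ be its Jacobian. Since $\det J(0)$ is monic of degree $n-1$ in $\theta$, we can choose $\theta$ among the numbers $j\epsilon/(2nC)$, $0\le j<n$, so that $J(0)$ is nonsingular. Then

$$\|g(y)-f(Ry)\|\le\epsilon/2\qquad\text{for }\|y\|\le C. \tag{6}$$

Let $\alpha<1/4$ be the largest power of two with $\alpha\|f(0)\|\le\epsilon/4$. We introduce a scalar unknown $w$, write $z=(y,w)\in\mathbb C^n$, and set

$$z^1=(0,\alpha),\qquad H(z)=w\,g(y),\qquad U(z)=\big(-\operatorname{adj}(J(y))\,g(y),\ w\det J(y)\big).$$

Both $H(z^1)$ and $U(z^1)$ are nonzero. Choose an integer $B$ such that

$$\|U(z)\|,\ \|H(z)\|\le2^B\qquad\text{for }\|z\|\le3C, \tag{7}$$

$$\alpha\ge3C\,2^{-B},\qquad \|U(z^1)\|\ge C\,2^{-B},\qquad \|H(z^1)\|\ge2^{-B}. \tag{8}$$

A polynomially bounded $B$ can be found in polynomial time. For (7), use $\|f(x)\|\le(1+\|A(c(x))\|)^n+(1+M_0)^n$ with Cauchy's estimate and Hadamard's inequality. For (8), compute $\alpha$, $U(z^1)$ and $H(z^1)$ exactly. Note that (8) forces $B>70$. Put

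$$V(z)=(w/\alpha)^{4B}U(z),\qquad m=6B^2,\qquad \Gamma=2^{5B^2}.$$

Because $J\operatorname{adj}(J)=(\det J)I$, the derivative of $H$ along $V$ is zero. Thus $H$ is constant on solutions of $dz/dt=V(z)$, and $g$ becomes small when $w$ becomes large. The solution through $z$ has the Taylor series $\sum_j v_j(z)t^j$, where the polynomial maps $v_j$ are given by

$$v_0(z)=z,\qquad j\,v_j(z)=Dv_{j-1}(z)\,V(z). \tag{9}$$

We measure their size by

$$\gamma(z)=\max_{1\le j\le m}\big(\|v_j(z)\|/C\big)^{1/j}. \tag{10}$$

**Method G**

For $k=1,2,\dots$, with $z^k=(y^k,w^k)$:

(i) If $|w^k|\ge1$, return $c(Ry^k)$ (*regular exit*). Otherwise, if $\|y^k\|\ge1$, return $c(Ry^k)$ (*exceptional exit*).

(ii) Form $p_k(t)=\sum_{j=0}^m v_j(z^k)t^j$.

(iii) Find an index $r$ attaining the maximum $\gamma_k=\gamma(z^k)$ in (10), and an integer power $s_k$ of $5/4$ with $1/5\le s_k\gamma_k\le1/4$.

(iv) Let $q(t)=v_{r-1}(p_k(t))$ if $r\ge30$, and $q(t)=p_k(t)$ otherwise. Find a rational complex $t_k$ with $|t_k|\le s_k$ and
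$$\|q(t_k)\|\ge\tfrac12\max_{|t|=s_k}\|q(t)\|.$$

(v) Round $p_k(t_k)$ to a fixed number of binary places, with error at most $\Gamma^{-2m}$ in norm, to get $z^{k+1}$.

Where $J$ is nonsingular, the $y$-part of $V$ is a multiple of the Newton direction $-J^{-1}g$. The use of the adjugate to remove its poles goes back to Branin [2]. Following the Newton path of a polynomial in one variable is studied in [14], with steps of high order, and in [12]. The quantity (10) is modeled on Smale's $\gamma$ [15]. In those analyses one wants $\gamma$ to stay small, whereas step (iv) chooses a complex time that makes it *larger*.

## 3 The Complexity

We first recall what is known about existence for general basis matrices.

**Theorem 1 (Helton, Rosenthal and Wang [9])** *The characteristic polynomials of the matrices $A(c)$, $c\in\mathbb C^n$, are dense among the monic polynomials of degree $n$ for generic $A_0$ if and only if (3) holds.*

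We will not use this theorem in the proofs. Our main result is an algorithmic counterpart that holds for every rational $A_0$.

**Theorem 2** *Let the data be rational and satisfy (3). Then Method G stops after a number of bit operations polynomial in $n$, $L$ and $a$. It returns a rational $c\in\mathbb C^n$ with the following properties.*

*(a) There is a complex matrix $E$ with $\|E\|\le2^{-b}$ such that $A(c)+E$ has exactly the eigenvalues $\lambda_1^*,\dots,\lambda_n^*$.*

*(b) If the exit is regular, the eigenvalues $\lambda_i$ of $A(c)$ itself can be ordered so that $|\lambda_i-\lambda_i^*|\le2^{-a}$ for all $i$.*

*(c) The number $\log(1+\|c\|)$ is bounded by a polynomial in $n$, $L$ and $b$, independently of $a$.*

Assumption (3) cannot be weakened. If $A_1,\dots,A_n$ are traceless, (2) requires $\operatorname{tr}A_0=\tau$. If they are dependent, the $A_0$ for which (2) is solvable lie in a proper algebraic subset, because the matrices with a given spectrum form a variety of dimension $n^2-n$. In both cases (2) is unsolvable for an open set of $A_0$.

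When $c$ is large, (a) says much less than (b). It therefore matters that the exceptional exit is rare.

**Theorem 3** *Fix $L$, $b$ and rational $A_1,\dots,A_n,\lambda_1^*,\dots,\lambda_n^*$ as in Theorem 2. Let each of the $2n^2$ real and imaginary parts of the entries of $A_0$ range over its own set of $N$ rationals, of at most $L$ bits and with mutual distances at least $2^{2-b}$. For all but a fraction*

$$(5n)^{3n^2}/N$$

*of these matrices $A_0$, Method G takes the regular exit for every $a\ge b$.*

For example, take any $A_0$ and append $O(n^2\log n)+\ell$ random binary digits to each real and imaginary part, as far behind the binary point as desired. With probability at least $1-2^{-\ell}$, the resulting problem is solved in the sense of (b), in time polynomial in its size and $a$.

For two classical problems there are no exceptions.

**Corollary 1** *In Theorem 2, the exit is always regular in each of the following cases:*

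*(a) $A_j=e_je_j^T$ for $1\le j\le n$;*

*(b) $A_0=0$, and $A(c)$ has spectral radius at least $2^{-b}\|c\|$ for all $c\in\mathbb C^n$.*

Case (b) concerns the linear family of [4]. A suitable $b$ exists exactly when the complex span of the $A_j$ contains no nonzero nilpotent matrix.

Theorems 2 and 3 allow such nilpotent matrices. They also apply to any matrix space of dimension at least $n$ on which the trace is not identically zero, since we can select $n$ of its elements satisfying (3). This includes matrix completion with any $n$ free positions, at least one of them diagonal. It also includes pole placement $A_0+B_1KB_2$ by complex static output feedback, with arbitrary linear constraints on $K$, whenever the matrices $B_1KB_2$ form such a space.

Our last theorem improves the density in Theorem 1. Its data need not be rational.

**Theorem 4** *Suppose that (3) holds. There is a nonzero polynomial $\Delta(A_0,\tau)$ such that, whenever $\Delta(A_0,\tau)\ne0$, problem (2) has a finite nonempty set of solutions for every spectrum with sum $\tau$. Thus, for generic $A_0$, every spectrum is attained except possibly for finitely many values of its sum. If $I$ lies in the span of $A_1,\dots,A_n$, then $\Delta$ can be chosen independent of $\tau$.*

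Exceptional sums do occur. Let $n=2$, $A_1=e_1e_2^T$, $A_2=(e_1+e_2)e_1^T$ and $A_0=(a_{ij})$. The value $\tau=a_{11}+a_{22}-a_{21}$ forces $A(c)$ to be triangular with eigenvalue $a_{22}$.

To prove Theorem 2, we show by induction that

$$\gamma_k\ge2^{-B+(k-1)/m} \tag{11}$$

as long as the method has not stopped. Since $\gamma_k\le\Gamma$, it stops after polynomially many steps. The factor $(w/\alpha)^{4B}$ prevents $w$ from becoming much smaller than $\alpha$, and this keeps the eigenvalues bounded. At the end, either the residual is small, or $A(c)$ has bounded eigenvalues and a huge norm. The next section deals with both cases.

## 4 Perturbation Theory

The first lemma is a standard estimate for the roots of a polynomial.

**Lemma 1** *If $\|f(x)\|\le9\|f(0)\|$, then the eigenvalues of $A(c(x))$ have modulus at most $M$. If $\|f(x)\|\le\epsilon$, then they can be ordered so that $|\lambda_i-\lambda_i^*|\le2^{-a}$.*

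**Proof:** Let $\chi$ be the characteristic polynomial of $A(c(x))$, and $\chi^*$ the right side of (2). If a monic polynomial of degree $n$ has all its roots in $|\lambda|\le M_0$, the moduli of its coefficients sum to at most $(2M_0)^n$. Hence $\|f(0)\|\le2(2M_0)^n$. Under the first hypothesis, the coefficients of $\chi$ have modulus at most $19(2M_0)^n$, and Cauchy's bound on the roots gives the claim.

Under the second hypothesis, let $\lambda$ be a root of $\chi^*+u(\chi-\chi^*)$, where $0\le u\le1$. Again $|\lambda|\le M$, so

$$|\chi^*(\lambda)|\le n\epsilon M^n\le(2^{a+1}n)^{-n}.$$

Thus $\lambda$ lies in one of the discs of radius $2^{-a}/(2n)$ about the $\lambda_i^*$. By continuity in $u$, each connected component of their union contains equally many roots of $\chi$ and $\chi^*$. Each component has diameter at most $2^{-a}$. $\square$

Wilkinson [17] showed that a matrix with an ill-conditioned eigenvalue is close to one with a multiple eigenvalue. We need to move all the eigenvalues, including perfectly conditioned ones. The next lemma shows that, in a matrix of large norm, any two complementary groups of eigenvalues can be strongly coupled by a small perturbation.

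**Lemma 2** *Let $Q\ge2$ and $\|X\|\ge Q^{3n^3}$. Suppose that the eigenvalues of $X$ have modulus at most $Q$ and are divided into two nonempty groups at distance at least $1/Q$. Then some matrix $X'$ with the same eigenvalues and $\|X'-X\|\le1/Q$ has a Schur form containing a diagonal block*

$$\begin{pmatrix}\lambda&h\\0&\mu\end{pmatrix},\qquad |h|>Q^4,$$

*where $\lambda$ and $\mu$ belong to different groups.*

**Proof:** Suppose not. After a unitary similarity,

$$X=\begin{pmatrix}X_1&Y\\0&X_2\end{pmatrix},$$

where $X_1$, of order $l$, carries the first group. The operator $\mathcal S(Z)=X_1Z-ZX_2$ is invertible. With $Z=\mathcal S^{-1}(Y)$, the invariant subspaces of the two groups are the ranges of $\binom I0$ and $\binom{-Z}{I}$. Choose orthonormal bases $u_1,\dots,u_l$ and $u_1',\dots,u_{n-l}'$ of these subspaces in which the restrictions of $X$ are upper triangular. Let $d_{ij}$ be the square root of the Gram determinant of $u_1,\dots,u_i,u_1',\dots,u_j'$. Then

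$$d_{i0}=d_{0j}=1,\qquad d_{l,n-l}=\det(I+Z^*Z)^{-1/2}. \tag{12}$$

Fix $i,j\ge1$. Apply the Gram–Schmidt process to $u_1,\dots,u_{i-1},u'_1,\dots,u'_{j-1},u_i,u_j'$, followed by the remaining basis vectors in their given order. Every initial segment spans an invariant subspace, so we obtain a Schur form of $X$. Its diagonal block $\left(\begin{smallmatrix}\lambda&h\\0&\mu\end{smallmatrix}\right)$ at the positions of $u_i,u_j'$ has $|\lambda-\mu|\ge1/Q$ and, by our supposition, $|h|\le Q^4$.

The eigenvectors of this block are the components of $u_i$ and $u'_j$ orthogonal to the first $i+j-2$ vectors. The sine of the angle between them is

$$\frac{d_{ij}\,d_{i-1,j-1}}{d_{i,j-1}\,d_{i-1,j}}=\frac{|\lambda-\mu|}{(|\lambda-\mu|^2+|h|^2)^{1/2}}\ge Q^{-6}.$$

We multiply these inequalities over the $l(n-l)\le n^2/4$ pairs $(i,j)$. The left side telescopes to $d_{l,n-l}$, and (12) gives

$$\|\mathcal S^{-1}(Y)\|\le P,\qquad P=Q^{3n^2/2}.$$

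The same argument applies when $Y$ is replaced by $Y+F$ with $\|F\|\le1/Q$. By subtraction, $\|\mathcal S^{-1}\|\le2PQ$.

Let $\mu$ be an eigenvalue of $X_2$ with unit left eigenvector $v^*$. Since $\mathcal S(uv^*)=(X_1-\mu I)uv^*$ for every $u$, all singular values of $X_1-\mu I$ are at least $1/(2PQ)$. Their product is $|\det(X_1-\mu I)|\le(2Q)^l$. Hence

$$\|X_1\|\le Q+(2Q)^l(2PQ)^{l-1}\le(4PQ^2)^{n-1}.$$

A right eigenvector of $X_1$ gives the same bound for $\|X_2\|$. Also, $\|Y\|\le P(\|X_1\|+\|X_2\|)$. Therefore

$$\|X\|\le(1+2P)(4PQ^2)^{n-1}<(4PQ^2)^n\le Q^{3n^3},$$

a contradiction. $\square$

We can now prove the perturbation lemma announced in §1.

**Lemma 3** *Let $M\ge1$ and $0<\eta\le1$. Suppose that the eigenvalues of $X$ and the numbers $\lambda_1^*,\dots,\lambda_n^*$ have modulus at most $M$, that $\operatorname{tr}X=\sum_i\lambda_i^*$, and that*

$$\|X\|\ge(2nM/\eta)^{20n^3}.$$

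*Then $X+E$ has the eigenvalues $\lambda_1^*,\dots,\lambda_n^*$ for some $E$ with $\|E\|\le\eta$.*

**Proof:** Put $Q=(2nM/\eta)^6$. Then $Q\ge128Mn^5/\eta^2$ and $\|X\|\ge Q^{3n^3}+1$. Let $\mu_i$ be the eigenvalues of the current matrix, and let $\delta_i=\mu_i-\lambda_i^*$. Initially $\sum_i\delta_i=0$ and $\|\delta\|\le2M\sqrt n$. While $\|\delta\|>\eta/2$, we carry out the following round, which preserves the trace.

Project the $\delta_i$ onto the real line through 0 and the largest of them. Since they sum to zero, two consecutive projections are at least $\max_i|\delta_i|/n$ apart. This divides the indices into two nonempty groups, of sizes $l$ and $n-l$, such that

$$|\delta_i-\delta_j|\ge n^{-3/2}\|\delta\| \tag{13}$$

for $i$ in the first group and $j$ in the second.

At most $n^2/4$ discs of radius $1/Q$ cannot cover a disc of radius $n/Q$. Hence there is $\zeta$ with $|\zeta|\le n/Q$ and $|\mu_i-\mu_j+\zeta|\ge1/Q$ for all such pairs. In a Schur form, add $(n-l)\zeta/n$ to the eigenvalues of the first group and subtract $l\zeta/n$ from the others. Call the new eigenvalues $\tilde\mu_i$.

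Now apply Lemma 2. It produces a block with diagonal entries $\tilde\mu_i,\tilde\mu_j$ from different groups and with $|h|>Q^4$. Put $\xi=(\delta_i-\delta_j)/2$, and replace the zero entry of this block by

$$e=\big(\tilde\mu_i\tilde\mu_j-(\tilde\mu_i-\xi)(\tilde\mu_j+\xi)\big)/h.$$

The two eigenvalues become $\tilde\mu_i-\xi$ and $\tilde\mu_j+\xi$, and the others do not change. All eigenvalues in this round have modulus at most $M+2M\sqrt n+1\le Q$. Hence $|e|\le2Q^2/Q^4\le1/Q$, and the whole round changes the matrix by at most $2n/Q$.

The new vector $\delta$ arises from the old one by averaging $\delta_i$ and $\delta_j$ and adding the shift. By (13), averaging lowers $\|\delta\|$ by at least $\|\delta\|/(4n^3)\ge\eta/(8n^3)$. The shift raises it by at most $n^2/Q\le\eta/(16n^3)$. So $\|\delta\|$ falls by at least $\eta/(16n^3)$ in each round, and there are at most $32Mn^4/\eta$ rounds.

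Together the rounds change $X$ by at most $64Mn^5/(\eta Q)\le\eta/2$. In particular, the hypothesis on the norm in Lemma 2 remains valid throughout. Once $\|\delta\|\le\eta/2$, we subtract the $\delta_i$ from the diagonal of a Schur form. $\square$

## 5 Preliminary Lemmas

In this section we consider one step of Method G. We assume that the method has not stopped at $z^k$, so that $\|z^k\|<2$, and that $\gamma_k\ge2^{-B}$.

**Lemma 4** *We have $\|V(z)\|\le\Gamma$ for $\|z\|\le3C$, and $\|v_j(z)\|\le\Gamma^j$ for $\|z\|\le2C$ and $j\ge1$. In particular $\gamma_k\le\Gamma$. On the ball $\|z\|\le C$, the maps $v_j$ and $H$ have Lipschitz constants at most $\Gamma^j$ and $2^B$ respectively.*

**Proof:** By (7) and (8), $\|V\|\le2^{4B^2+B}\le\Gamma$ on the ball of radius $3C$. For $\|z\|\le2C$, the solution through $z$ is therefore holomorphic in $|t|<C/\Gamma$ and stays within distance $C$ of $z$. Cauchy's estimate gives $\|v_j(z)\|\le C(\Gamma/C)^j\le\Gamma^j$. Cauchy's estimate in $z$ gives the Lipschitz constants. $\square$

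Next we show that $p_k$ almost preserves $H$ and almost solves the differential equation. We do not need $p_k$ to be close to the exact solution, which may not even exist on $|t|\le s_k$.

**Lemma 5** *For $|t|\le s_k$, we have $\|p_k(t)\|\le2+C/3$ and*

$$\|H(p_k(t))-H(z^k)\|\le2^{B-m},\qquad \|p_k'(t)-V(p_k(t))\|\le2^{1-B^2}. \tag{14}$$

**Proof:** We have $\|v_j(z^k)\|s_k^j\le C4^{-j}$ for $1\le j\le m$. This gives the first bound, and also $\|p_k(t)\|\le2+C$ for $|t|\le2s_k$. On this larger disc, $H\circ p_k$ and $V\circ p_k$ are bounded by $2^B$ and $\Gamma$. For $|t|\le s_k$, their Taylor terms of degree $j$ are therefore bounded by $2^{B-j}$ and $\Gamma2^{-j}$.

The polynomial $p_k$ agrees with the exact solution through degree $m$. Hence the terms of $H\circ p_k$ of degrees $1,\dots,m$ vanish, and $p_k'$ is the sum of the terms of $V\circ p_k$ of degree less than $m$. Summing the two tails gives (14), because $2^{1-m}\Gamma=2^{1-B^2}$. $\square$

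The following lemma is the reason for step (iv).

**Lemma 6** *If $r<30$, the method stops at $z^{k+1}$. If $r\ge30$, then $\gamma(z^{k+1})\ge2^{1/m}\gamma_k$.*

**Proof:** Let $r<30$. Cauchy's estimate for the coefficient of $t^r$ gives

$$\|p_k(t_k)\|\ge\tfrac12C(\gamma_ks_k)^r\ge\tfrac12C\,5^{-29}=\tfrac52.$$

Thus $\|z^{k+1}\|>2$, and one of the tests in step (i) succeeds.

Let $r\ge30$. Since $p_k'(0)=V(z^k)$, formula (9) gives $q'(0)=r\,v_r(z^k)$. By Cauchy's estimate,

$$\|q(t_k)\|\ge\tfrac12s_k\,r\,C\gamma_k^r\ge3C\gamma_k^{r-1}.$$

By Lemmas 4 and 5, the rounding in step (v) changes $v_{r-1}$ by at most $\Gamma^{-m}\le2^{-Bm}\le\gamma_k^{r-1}$. Hence $\|v_{r-1}(z^{k+1})\|\ge2C\gamma_k^{r-1}$. It follows that $\gamma(z^{k+1})\ge2^{1/(r-1)}\gamma_k\ge2^{1/m}\gamma_k$. $\square$

**Lemma 7** *One step takes a number of bit operations polynomial in $n$, $L$ and $a$.*

**Proof:** At a rational point, $f$ can be evaluated exactly in polynomial time by computing a characteristic polynomial. Its derivatives follow by interpolation in one variable. Thus $V$ can be evaluated exactly in polynomial time.

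The degree of $V$ is at most $d=4B+n^2$, and its coefficients have a common denominator $D_0$ of polynomial bit length. By (9), for $j\ge1$ the map $j!\,D_0^jv_j$ has Gaussian integer coefficients and degree at most $jd$. With Lemma 4, this shows that $v_1(z),\dots,v_m(z)$ have polynomial bit length whenever $z$ does and $\|z\|\le2C$. They can be computed one after another by interpolation, since $(j+1)v_{j+1}(z)$ is the coefficient of $t^j$ in $V(\sum_{i\le j}v_i(z)t^i)$. This covers step (ii).

Step (iii) needs only comparisons of powers of rationals. The number $s_k$ has polynomial bit length, since $2^{-B}\le\gamma_k\le\Gamma$.

In step (iv), $q$ has degree at most $m^2d$. Bernstein's inequality gives

$$\|q'(t)\|\le\frac{m^2d}{s_k}\max_{|u|=s_k}\|q(u)\|,\qquad |t|\le s_k.$$

Take $O(m^2d)$ rational points of polynomial bit length in this disc, such that every point of its boundary is within $s_k/(2m^2d)$ of one of them. The point among these where $\|q\|$ is largest is a valid $t_k$. Finally, step (v) keeps the bit length of the iterates uniformly bounded by a polynomial. $\square$

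## 6 The Mathematical Induction

We now put the steps together.

**Lemma 8** *Inequality (11) holds at every $z^k$ at which the method has not stopped. The method stops after at most $36B^4\le2^B$ steps.*

**Proof:** By (8), $\gamma_1\ge\|U(z^1)\|/C\ge2^{-B}$. Suppose that (11) holds for $k$ and that the method does not stop at $z^{k+1}$. By Lemma 6, $r\ge30$ and (11) holds for $k+1$. Since $\gamma_k\le\Gamma$, we obtain $k\le m(5B^2+B)+1\le36B^4$. $\square$

Join $z^k$ to $z^{k+1}$ by the arc $p_k(ut_k)$, $0\le u\le1$, followed by the segment from $p_k(t_k)$ to $z^{k+1}$. This gives a continuous path from $z^1$ to the last iterate. By Lemma 5 it lies in the ball $\|z\|\le C$.

**Lemma 9** *At every point $z=(y,w)$ of this path,*

$$\|H(z)\|\le2\alpha\|f(0)\|,\qquad |w|\ge\alpha/4,\qquad \|f(Ry)\|\le9\|f(0)\|.$$

**Proof:** By Lemmas 4, 5 and 8,

$$\|H(z)-H(z^1)\|\le2^B\big(2^{B-m}+2^B\Gamma^{-2m}\big)\le2^{-B}\le\|H(z^1)\|=\alpha\|f(0)\|.$$

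This proves the first inequality.

Wherever $|w|\le\alpha/2$, we have $\|V\|\le2^{-4B}2^B$. By (14), the derivative $p_k'$ has norm at most $2^{1-3B}$ at such points. Also, $s_k\le2^{B-2}$. The total variation of $w$ over the parts of the path where $|w|\le\alpha/2$ is therefore at most

$$2^B\big(2^{B-2}\,2^{1-3B}+\Gamma^{-2m}\big)\le2^{-B}<\alpha/4.$$

The path starts at $w=\alpha$, so $|w|$ never falls to $\alpha/4$.

The first two inequalities give $\|g(y)\|\le8\|f(0)\|$. The third now follows from (6) and $\epsilon<\|f(0)\|$. $\square$

**Proof of Theorem 2:** The bound on the cost follows from Lemmas 7 and 8. The output is $c(x)$ with $\|x\|\le CR$, which gives (c).

Suppose that the exit is regular. Either $x=0$ and $\|f(0)\|\le\epsilon$, or the last iterate has $|w|\ge1$. In the second case, Lemma 9 gives $\|g(y)\|\le2\alpha\|f(0)\|\le\epsilon/2$, so $\|f(x)\|\le\epsilon$ by (6). Lemma 1 gives (b). Correcting the diagonal of a Schur form gives (a), since $a\ge b$.

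Suppose that the exit is exceptional. Let $(y,w)$ be any point of the path with $\|y\|\ge1$, and put $X=A(c(Ry))$. Then $X$ has trace $\tau$, and its eigenvalues have modulus at most $M$ by Lemmas 9 and 1. By (4) and (5),

$$\|X\|\ge R/M_0-M_0=(2^{b+1}nM)^{20n^3}.$$

Lemma 3 with $\eta=2^{-b}$ shows that

$$A(c(Ry))+E\ \text{ has the eigenvalues }\lambda_1^*,\dots,\lambda_n^*\text{ for some }E\text{ with }\|E\|\le2^{-b}. \tag{15}$$

At the last iterate, this is (a). $\square$

**Proof of Corollary 1:** At an exceptional exit, $\|c\|\ge R$ and the eigenvalues of $A(c)$ have modulus at most $M$. In case (a), Gershgorin's theorem shows that each component of the union of the discs $|\lambda-c_j|\le nM_0$ contains an eigenvalue. Hence $\|c\|\le\sqrt n\,(M+2n^2M_0)<R$. In case (b), $\|c\|\le2^bM<R$. Both are contradictions. $\square$

## 7 The Exceptional Matrices

We will show that an exceptional exit forces $A_0$ to be close to a fixed set of real codimension at least one. The grid points near such a set are counted by a familiar argument from the theory of Vitushkin variations; see [19].

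**Lemma 10** *Let $\Sigma\subset\mathbb R^\nu$ have measure zero, and suppose that its intersection with each affine subspace has at most $\beta$ connected components. Let $T_1,\dots,T_\nu$ be sets of $N$ real numbers, each with mutual distances at least $4\eta$. Then at most $3^\nu\beta N^{\nu-1}$ points of $T_1\times\dots\times T_\nu$ differ from some point of $\Sigma$ by at most $\eta$ in every coordinate.*

**Proof:** Between consecutive elements of each $T_i$, choose a cut at distance more than $\eta$ from both. The cuts divide $\mathbb R^\nu$ into $N^\nu$ closed cells, one for each grid point. Since $\Sigma$ has measure zero, we can choose them so that no vertex of a cell lies in $\Sigma$. It suffices to count the cells that meet $\Sigma$.

In such a cell, take a face of least dimension $j\ge1$ that meets $\Sigma$; it may be the cell itself. The relative boundary of this face misses $\Sigma$. Hence its relative interior contains a whole component of the intersection of $\Sigma$ with its affine span. Each affine span therefore contains at most $\beta$ such faces. There are at most $\binom\nu jN^{\nu-j}$ spans of dimension $j$, and each face belongs to $2^{\nu-j}$ cells. Summing over $j\ge1$ gives the bound. $\square$

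**Proof of Theorem 3:** The number $R$ in (5) is the same for all $A_0$ in the grid and for all $a$. Let $W$ be the set of complex pairs $(A_0,c)$ that satisfy (2) and

$$|c_1|^2+\dots+|c_{n-1}|^2=R^2.$$

Let $\Sigma\subset\mathbb R^{2n^2}$ be the projection of $W$ on the first factor. A point of $W$ is determined by $c$ and by the matrix $A(c)$, which has the prescribed spectrum. Thus $W$ has real dimension at most $(2n-1)+2(n^2-n)=2n^2-1$, and $\Sigma$ has measure zero.

By Milnor [20], a subset of $\mathbb R^l$ defined by polynomial equations of degree at most $n$ has at most $n(2n-1)^{l-1}$ connected components. We apply this to the part of $W$ over an affine subspace, with $l=2n^2+2n\le3n^2$. Projection does not increase the number of components, so Lemma 10 applies with $\beta=(2n)^{3n^2}$.

Suppose that the exit is exceptional for some $a$. The path of §6 then passes through a point with $\|y\|=1$. At that point, (15) says that $A_0+E\in\Sigma$ with $\|E\|\le2^{-b}$. By Lemma 10, the fraction of such $A_0$ is at most

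$$3^{2n^2}(2n)^{3n^2}/N\le(5n)^{3n^2}/N.\qquad\square$$

**Proof of Theorem 4:** Consider the polynomial map $(A_0,c)\mapsto(A_0,\chi)$ of $\mathbb C^{n^2+n}$ to itself, where $\chi$ is the characteristic polynomial of $A(c)$. Let $S$ be its set of non-properness, as in Jelonek [11]. It consists of the limits $(A_0,\chi)$ of the images of sequences $(A_0^k,c^k)$ with $\|c^k\|\to\infty$.

Take the closure of the graph, with $c$ ranging over the projective space $\mathbb P^n$. It is an irreducible variety of dimension $n^2+n$, so its part with $c$ at infinity has smaller dimension. The set $S$ is the projection of that part along $\mathbb P^n$. Hence $S$ is a proper algebraic subset of $\mathbb C^{n^2+n}$.

Let $(A_0,\chi)\in S$, with a sequence as above. The matrices $X_k=A_0^k+\sum_jc_j^kA_j$ have bounded eigenvalues, and $\|X_k\|\to\infty$ by (3). Their traces $\tau_k$ tend to the sum $\tau$ of the roots of $\chi$. Let $\tilde\chi$ be any monic polynomial of degree $n$ whose roots $\tilde\lambda_i$ also sum to $\tau$. By Lemma 3, for large $k$ there are $E_k\to0$ such that $X_k+E_k$ has the eigenvalues $\tilde\lambda_i+(\tau_k-\tau)/n$. The sequence $(A_0^k+E_k,c^k)$ shows that $(A_0,\tilde\chi)\in S$.

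Thus membership in $S$ depends only on $(A_0,\tau)$. Consequently

$$S_0=\{(A_0,\tau):(A_0,\lambda^n-\tau\lambda^{n-1})\in S\}$$

is a proper algebraic subset of $\mathbb C^{n^2+1}$. Let $\Delta$ be a nonzero polynomial vanishing on $S_0$.

If $\Delta(A_0,\tau)\ne0$, then $f:\mathbb C^{n-1}\to\mathbb C^{n-1}$ is proper for every spectrum with sum $\tau$. Its fibers are compact algebraic sets, so they are finite. Its image is therefore dense, and it is closed by properness. Hence $f$ is onto.

Finally, let $I$ lie in the span of $A_1,\dots,A_n$. Adding $\zeta I$ to $X_k$ changes $c^k$ by a fixed vector and $\tau$ by $n\zeta$. So $S_0$ is invariant under translations of $\tau$, and $\Delta$ can be chosen independent of $\tau$. $\square$

## 8 Concluding Remarks

For the matrices $A_0$ covered by Theorem 3 or Corollary 1, the outputs stay in a fixed ball as $a\to\infty$ and their residuals tend to zero. They therefore approach the set of exact solutions. Near a nonsingular solution, Newton's method can take over, as can the method of [4] near a real solution of the kind treated there. Our polynomial bounds concern the error in the eigenvalues and the backward error. The distance to an exact solution also depends on its conditioning.

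We have not tried to optimize the constants, and Method G is not meant for practical use as it stands. The computed parameters are complex in general, even for real symmetric data. The perturbation in Lemma 3 need not be real or symmetric, which is why Theorem 3 is stated for general complex $A_0$. A symmetric version of Lemma 3, and the best exponent in it, are left open.

## References

[1] A. Bloor Riley, M. Webb and M. L. Baker, *A Riemannian Gradient Descent Method for the Least Squares Inverse Eigenvalue Problem*, arXiv:2504.07809.

[2] F. H. Branin, *Widely Convergent Method for Finding Multiple Solutions of Simultaneous Nonlinear Equations*, IBM J. Res. Develop., 16(1972), 504–522.

[3] P. Bürgisser, F. Cucker and P. Lairez, *Rigid Continuation Paths II. Structured Polynomial Systems*, arXiv:2010.10997.

[4] R. H. Chan, S. F. Xu and H. M. Zhou, *On the Convergence Rate of a Quasi-Newton Method for Inverse Eigenvalue Problems*, SIAM J. Numer. Anal., 36(1999), 436–441.

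[5] M. T. Chu, *Solving Additive Inverse Eigenvalue Problems for Symmetric Matrices by the Homotopy Method*, IMA J. Numer. Anal., 10(1990), 331–342.

[6] S. Friedland, *Matrices with Prescribed Off-Diagonal Elements*, Israel J. Math., 11(1972), 184–189.

[7] S. Friedland, *Inverse Eigenvalue Problems*, Linear Algebra Appl., 17(1977), 15–51.

[8] S. Friedland, J. Nocedal and M. L. Overton, *The Formulation and Analysis of Numerical Methods for Inverse Eigenvalue Problems*, SIAM J. Numer. Anal., 24(1987), 634–667.

[9] W. Helton, J. Rosenthal and X. Wang, *Matrix Extensions and Eigenvalue Completions, the Generic Case*, Trans. Amer. Math. Soc., 349(1997), 3401–3408.

[10] B. Huber and J. Verschelde, *Pieri Homotopies for Problems in Enumerative Geometry Applied to Pole Placement in Linear Systems Control*, SIAM J. Control Optim., 38(2000), 1265–1287.

[11] Z. Jelonek, *The Set of Points at Which a Polynomial Map Is Not Proper*, Ann. Polon. Math., 58(1993), 259–266.

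[12] M.-H. Kim, M. Martens and S. Sutherland, *Geometry of Polynomials and Root-Finding via Path-Lifting*, arXiv:0903.3674.

[13] P. Lairez, *A Deterministic Algorithm to Compute Approximate Roots of Polynomial Systems in Polynomial Average Time*, Found. Comput. Math., 17(2017), 1265–1292.

[14] M. Shub and S. Smale, *Computational Complexity: On the Geometry of Polynomials and a Theory of Cost II*, SIAM J. Comput., 15(1986), 145–161.

[15] S. Smale, *Newton's Method Estimates from Data at One Point*, in The Merging of Disciplines, Springer, New York, 1986, 185–196.

[16] D. Sun and J. Sun, *Strong Semismoothness of Eigenvalues of Symmetric Matrices and Its Application to Inverse Eigenvalue Problems*, SIAM J. Numer. Anal., 40(2003), 2352–2367.

[17] J. H. Wilkinson, *Note on Matrices with a Very Ill-Conditioned Eigenproblem*, Numer. Math., 19(1972), 176–178.

[18] S. F. Xu, *A Homotopy Algorithm for Solving the Inverse Eigenvalue Problem for Complex Symmetric Matrices*, J. Comput. Math., 11(1993), 7–19.

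[19] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer, Berlin, 2004.

[20] J. Milnor, *On the Betti Numbers of Real Varieties*, Proc. Amer. Math. Soc., 15(1964), 275–280.
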